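\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\def\Po{{\rm Po}}
\def\Ga{{\rm Ga}}
\def\Kc{{\cal K}}
\def\Lc{{\cal L}}
\def\ep{\varepsilon}
\def\la{\lambda}
\def\om{\omega}

\title{\bf Outlier Rejection versus Consistency in Bayesian Count Regression: An Impossibility Theorem and a Tail-Matched Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf\large Abstract}\end{center}
Mixed Poisson regressions with a super heavy-tailed mixing distribution, such as the rescaled beta (RSB) mixture of Hamura, Irie and Sugasawa, ignore counts that diverge. We ask whether such a model can also recover the true slopes from Poisson data. We prove that no fixed mixing distribution does both. Consistency forces the first three moments to be those of a gamma distribution, and if slight zero inflation is allowed it leaves only the Poisson and negative binomial models. Estimating the mixing proportion restores consistency but gives up rejection. We find the resulting posterior bias to first order, and show that $\sqrt n$ infinitely large counts move the posterior by an unbounded number of standard deviations. We then show that both properties hold if the mixing proportion is placed inside the RSB density, so that the tail does not depend on it. For any $\gamma<1$, a version of this model has asymptotically the same posterior as the zero-inflated Poisson regression of the clean data, uniformly over $n^\gamma$ outliers of size at least $\sqrt n$.

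\section{Introduction}

A few very large counts can dominate a Poisson regression. Hamura, Irie and Sugasawa (2025), hereafter HIS, multiply each Poisson rate by a latent factor which equals one with probability $1-s$ and otherwise follows a rescaled beta (RSB) distribution. For fixed $s$, and with the atom at one smoothed, they prove that the posterior converges to the posterior given the non-outliers as the outliers diverge. This says that the outliers are ignored. It does not say that the remaining counts are analyzed correctly, since they still pass through a heavy-tailed likelihood. If they follow a Poisson regression, are its coefficients recovered?

Posterior robustness goes back to O'Hagan (1979), and it has been established for log-regularly varying errors in location-scale and linear models (Desgagn\'e, 2015; Gagnon et al., 2020; Hamura et al., 2022). There our question hardly arises, because symmetry makes the expected score vanish at the true coefficients. Counts have no such symmetry. Pia and Vanhatalo (2026) showed that mixed Poisson models do not reject outlying covariates, which is again a question about a fixed sample. Closest to our concern is the work of Han et al.\ (2026) on quantile regression. They observe that extreme responses keep acting on an unknown mixture weight, show that their working likelihood can displace the intercept, and correct the posterior draws afterwards. In their setting the slopes remain consistent. For counts, as we shall see, they do not.

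Consistency under a misspecified count likelihood has a separate literature. Gourieroux et al.\ (1984a,b) showed that the Poisson and negative binomial likelihoods estimate a correctly specified mean consistently, and that only linear exponential families do so for \emph{all} data distributions. That theorem does not restrict a likelihood which has to work only for Poisson data. Frequentist robust methods subtract a correction from the estimating equation (Cantoni and Ronchetti, 2001), which does not in general produce a likelihood. Battey et al.\ (2024) analyze the weight of a heavy-tailed component near zero, but with both components known.

In this study we answer the question in three steps. First, no fixed mixing distribution is both posterior robust and consistent; no regularity condition is needed. Second, giving $s$ a prior, as HIS do in their algorithm, replaces one defect by the other. Each infinite outlier then acts like a negative count of size $(\log n)^{1+o(1)}$, and we obtain the exact number of outliers that can be tolerated. Third, we construct a mixture that has both properties, loses no asymptotic efficiency, and keeps the gamma augmentation of HIS.

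Section~\ref{sec:neg} contains the negative results, and Section~\ref{sec:pos} the new model. Section~\ref{sec:ill} compares the models, and Section~\ref{sec:con} concludes. Proofs are collected in the Supplementary Material.

{\bf Notation:} $\Po(y|\la)$ is the Poisson probability function, $\Ga(a,b)$ has mean $a/b$, and ${\rm SB}(a,b)$ has density $x^{a-1}(1+x)^{-(a+b)}/B(a,b)$. The distribution ${\rm RSB}(a,b)$ is that of $e^X-1$ for $X\sim{\rm SB}(a,b)$; throughout, $0<a\le1$ and $b>0$. Total variation distance is $\|\cdot\|$. The constants $c,C>0$ may change between occurrences.

\section{Fixed and weighted mixing distributions}\label{sec:neg}

\subsection{Two requirements}

For a probability distribution $F\ne\delta_0$ on $[0,\infty)$, consider independent counts with
\begin{equation}\label{model}
y_i\sim f_F(\cdot\,;\la_i),\qquad f_F(y;\la)=\int\Po(y|\la\eta)\,F(d\eta),\qquad \log\la_i=x_i^\top\beta .
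\end{equation}
The distribution $F$ is either fixed or has a prior independent of $\beta$. Let $\Kc$ and $\Lc$ index the non-outliers and the outliers. We call the model \emph{posterior robust} if, for every design, every nondegenerate normal prior for $\beta$, and all $\Kc$, $\Lc$ and $y_\Kc$,
\[
p(\beta|y)\to p(\beta|y_\Kc)\quad\text{for each $\beta$, as }\min_{i\in\Lc}y_i\to\infty .
\]

Our second requirement is deliberately weak. Take $n$ counts from $\Po(\mu_1)$ and $n$ from $\Po(\mu_2)$. Fit (\ref{model}) with rates $e^{\beta_1}$ and $e^{\beta_1+\beta_2}$ and a nondegenerate normal prior. We call the model \emph{slope consistent} if, for all $\mu_1,\mu_2>0$, the posterior mass of every neighborhood of $\beta_2=\log(\mu_2/\mu_1)$ tends to one in probability. Nothing is asked of the intercept. We define slope consistency \emph{at inflation rate} $\om\in[0,1)$ in the same way, with data from the zero-inflated Poisson (ZIP) distributions $g(\cdot\,;\mu_1,\om)$ and $g(\cdot\,;\mu_2,\om)$, where
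\[
g(y;\la,\om)=\om\,1(y=0)+(1-\om)\Po(y|\la).
\]

\subsection{Fixed mixing distributions}

Slope consistency turns out to be very restrictive. Recall that $F$ is a generalized gamma convolution if its Laplace transform is $\exp\{-dt-\int\log(1+t/u)\,\Upsilon(du)\}$ for some $d\ge0$ and some measure $\Upsilon$ on $(0,\infty)$. This class includes the lognormal, generalized inverse Gaussian and SB distributions (Bondesson, 1992).

\begin{thm}\label{thm:gamma}
Let $F$ be fixed and slope consistent. Then $\eta\sim F$ has a finite third moment, and
\begin{equation}\label{skew}
E[\eta]\;E[(\eta-E\eta)^3]=2\,{\rm Var}(\eta)^2 .
\end{equation}
Moreover, $F$ is a gamma distribution or a point mass under any one of the following conditions.
\begin{enumerate}
\item $F$ is a generalized gamma convolution.
\item $F$ has all moments, and its coefficient of variation lies outside a certain countable set.
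\item $F$ is slope consistent at every sufficiently small inflation rate.
\end{enumerate}
Conversely, gamma distributions and point masses are slope consistent at every inflation rate.
\end{thm}

Rejection of even one outlier, on the other hand, needs an infinite mean.

\begin{thm}\label{thm:imp}
If $F$ is fixed and posterior robust, then $E[\eta]=\infty$. Hence no fixed mixing distribution is both posterior robust and slope consistent.
\end{thm}

In particular, the RSB mixture is not slope consistent for any fixed $s>0$, whether or not its atom is smoothed. Theorem~\ref{thm:gamma} also excludes the SB mixtures with $b\le3$. The proof uses samples with small rates, where the error is large; see Section~\ref{sec:ill}.

\subsection{Estimated mixing proportions}

One may hope to avoid Theorem~\ref{thm:imp} by estimating $F$. The next result shows what must then be kept fixed.

\begin{prp}\label{prp:match}
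Let $F$ have a prior. Suppose that there are numbers $N(y)>0$ and a measurable function $k(F)\ge0$ with $0<E[k(F)]<\infty$ such that, for each $\la>0$,
\[
E\,|f_F(y;\la)/N(y)-k(F)|\to0\qquad(y\to\infty).
\]
If the model is posterior robust, then $k(F)$ is almost surely constant.
\end{prp}

Consider the \emph{weighted mixture} $F=(1-s)\delta_1+sH$ with a beta prior for $s$. Write $h=f_H$, and assume that for a slowly varying function $\ell$,
\begin{equation}\label{H}
y\,h(y;\la)/\ell(y)\to1\qquad(y\to\infty),\quad\text{locally uniformly in }\la\in(0,\infty).
\end{equation}
Put $\bar\ell(t)=\int_t^\infty\ell(u)u^{-1}du$. The RSB distribution satisfies (\ref{H}) with $\ell(y)=(\log y)^{-1-b}/B(a,b)$, by Lemma~\ref{lem:h}. Here $k(F)=s$, so the model is not posterior robust. Instead, $m$ diverging outliers multiply the posterior density by $s^m$. We measure the effect of this factor under the following assumption.

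\medskip\noindent
{\bf (A)} $\Kc=\{1,\dots,n\}$ and $|\Lc|=m=m_n$. The $x_i$ have fixed dimension, are uniformly bounded, and have first coordinate one. The smallest eigenvalue of $n^{-1}\sum_{i\in\Kc}x_ix_i^\top$ is bounded away from zero. The prior density of $\beta$ is continuous and positive on a compact convex set with $\beta_0$ in its interior, and vanishes elsewhere. Independently, $s\sim{\rm Be}(a_s,b_s)$.

\medskip
Let $\Pi_\infty$ be the limit of the posterior of $\beta$ as the outliers diverge. Let $\widehat\beta$ be the Poisson maximum likelihood estimate from $y_\Kc$, and put
\[
\bar x_n=\frac1n\sum_{i\in\Kc}x_i,\qquad I_n=\frac1n\sum_{i\in\Kc}e^{x_i^\top\beta_0}x_ix_i^\top .
\]

\begin{thm}\label{thm:shift}
Assume (A) and (\ref{H}), and let $y_i\sim\Po(e^{x_i^\top\beta_0})$ independently for $i\in\Kc$. Suppose that $1\le m\le n^\gamma$ for some $\gamma<1$, and define
\[
\tau_n=\frac{\log(n/m)}{\log\log n},\qquad
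\kappa_n=\frac{\tau_n\,\ell(\tau_n)}{\bar\ell(\tau_n)},\qquad
\Delta_n=-\frac{m\kappa_n}{n}\,I_n^{-1}\bar x_n .
\]
The following limits hold in probability.
\begin{enumerate}
\item If $m\kappa_n=O(\sqrt n)$, then $\|\Pi_\infty-N(\widehat\beta+\Delta_n,(nI_n)^{-1})\|\to0$.
\item If $m\kappa_n/\sqrt n\to\infty$, then $\Pi_\infty(|\beta-\beta_0-\Delta_n|>\ep|\Delta_n|)\to0$ for every $\ep>0$.
\end{enumerate}
\end{thm}

In this range, therefore, $\Pi_\infty$ merges with the Poisson posterior of the clean data if and only if $m\kappa_n=o(\sqrt n)$. Since $\kappa_n=(\log n)^{1+o(1)}$ for every $\ell$, no choice of $H$ in (\ref{H}) tolerates $\sqrt n$ infinite outliers. For the RSB distribution,
\[
\kappa_n\sim b\,\log(n/m)/(\log\log n)^2 .
\]
Note that $\bar x_n^\top\Delta_n<0$: huge counts \emph{lower} the average fitted log rate. They keep $s$ away from zero, so the heavy component predicts additional moderate counts, of sizes up to $\tau_n$. These are not in the data, and the Poisson rates fall to compensate. The shift is that of $m$ counts of value $-\kappa_n$ observed at $\bar x_n$.

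\section{Robust and consistent modeling using the tail-matched RSB mixture}\label{sec:pos}

\subsection{The model}

The preceding results suggest a heavy component whose mass can be small while its tail stays the same. For $0<s\le1$, define
\begin{equation}\label{Hs}
H_s(\eta)=\frac1{B(a,b)}\,\frac{\{\log(1+\eta)\}^{a-1}}{1+\eta}\,\frac1{\{s^{-1/b}+\log(1+\eta)\}^{a+b}},\qquad\eta>0 .
\end{equation}
Then $H_1$ is the RSB density, and $H_s/s$ is the density of $\exp(s^{-1/b}X)-1$ for $X\sim{\rm SB}(a,b)$. Thus $H_s$ has mass $s$, while $H_s(\eta)/H_1(\eta)\to1$ as $\eta\to\infty$. We call
\begin{equation}\label{TM}
F(d\eta)=(1-s)\{\om\delta_0+(1-\om)\delta_1\}(d\eta)+H_s(\eta)\,d\eta
\end{equation}
the \emph{tail-matched RSB mixture}. Its likelihood is $(1-s)g(y;\la,\om)+h_s(y;\la)$, where $h_s(y;\la)=\int\Po(y|\la\eta)H_s(\eta)d\eta$.

On bounded sets $H_s$ has mass of order $s^{1+a/b}$, much less than $s$. This weakens the mechanism behind Theorem~\ref{thm:shift}, in the way that a nonlocal prior separates an alternative from a null hypothesis (Johnson and Rossell, 2010). It also weakens the spike at the origin, so excess zeros receive their own atom, as in Lambert (1992). Unless stated otherwise, $\beta$, $s$ and $\om$ are independent a priori, $s\sim{\rm Be}(a_s,b_s)$, and $\om$ has a continuous positive density on $[0,\bar\om]$ with $\bar\om<1$.

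\subsection{Posterior sampling}

The augmentation in Theorem~1 of HIS applies the gamma integral to each factor of the density. For (\ref{Hs}) only one rate changes. Let $z_i=1$ indicate the heavy component, and give $\eta_i$ the pseudo-prior $H_1$ when $z_i=0$ (Carlin and Chib, 1995). Write $X_i$ for the current value of $\log(1+\eta_i)$.

\begin{algo}[Updating $\eta_i$, $z_i$ and $s$]\leavevmode
\begin{itemize}
\item[-] If $z_i=0$, draw $\eta_i\sim{\rm RSB}(a,b)$. Otherwise draw $v\sim\Ga(1-a,X_i)$, with $v=0$ if $a=1$, and then successively
\[
w\sim\Ga(a+b,s^{-1/b}+X_i),\quad u\sim\Ga(v+w+1,1+\eta_i),\quad \eta_i\sim\Ga(y_i+1,\la_i+u).
\]
\item[-] Draw $z_i=0$ or $1$ with respective weights
\[
(1-s)g(y_i;\la_i,\om)\quad\text{and}\quad\Big(\frac{1+X_i}{s^{-1/b}+X_i}\Big)^{a+b}\Po(y_i|\la_i\eta_i).
\]
\item[-] Update $s$ by a univariate slice or Metropolis step, with target proportional to
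\[
\pi(s)(1-s)^{\#\{i:z_i=0\}}\prod_{i:z_i=1}(s^{-1/b}+X_i)^{-(a+b)}.
\]
\end{itemize}
\end{algo}

Given these variables, the counts with $z_i=0$ form a ZIP regression and the others a Poisson regression with offsets $\log\eta_i$. The usual updates of $(\beta,\om)$ therefore apply.

\subsection{Robustness, consistency and efficiency}

We first show that the two requirements are now compatible.

\begin{thm}\label{thm:both}
The tail-matched RSB mixture is posterior robust, and it is slope consistent at every inflation rate in $[0,\bar\om]$. More generally, take any joint prior for $s$, $\om$ and the parameters determining the rates such that
\[
E\prod_{i\in\Lc}\max(\la_i,\la_i^{-1})^{2+b}<\infty .
\]
As the outliers diverge, the joint posterior given $y$ converges in total variation to that given $y_\Kc$.
\end{thm}

The number of outliers is unrestricted, normal random effects are allowed, and even the posterior of $s$ forgets the outliers. Next we let the outliers be finite and their number grow. Let $\Pi(\cdot|y)$ be the posterior of $(\beta,\om)$ under (\ref{TM}). Let $\Pi_0(\cdot|y_\Kc)$ be the \emph{oracle posterior}, obtained from the ZIP likelihood of the non-outliers and the same prior.

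\begin{thm}\label{thm:oracle}
Assume (A), and let $y_i\sim g(\cdot\,;e^{x_i^\top\beta_0},\om_0)$ independently for $i\in\Kc$, where $\om_0\in[0,\bar\om]$. Suppose that
\[
0\le m\le n^\gamma,\qquad 0<\gamma<1-\frac b{2(a+b)} .
\]
For any sequence $\ep_n\to0$, let ${\cal Y}_n$ be the set of $y_\Lc$ such that
\[
y_i\ge\log n\quad(i\in\Lc),\qquad \sum_{i\in\Lc}\Big(\frac1{y_i}+\frac{1-a}{\log y_i}\Big)\le\ep_n\sqrt n .
\]
Then $\sup_{y_\Lc\in{\cal Y}_n}\|\Pi(\cdot|y)-\Pi_0(\cdot|y_\Kc)\|\to0$ in probability. The same holds for Poisson data if $\om$ is fixed at zero in both posteriors.
\end{thm}

The outliers may be chosen after seeing the clean data. The case $m=0$ says that the protection has no asymptotic cost. In an averaged sense this remains true for hierarchical models of any dimension.

\begin{prp}\label{prp:hier}
Let $(\la_1,\dots,\la_n,\om)$ have any prior, possibly depending on $n$, with
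\[
\Pr\big(\max_i|\log\la_i|>n^\zeta\big)=o(1/n)\quad\text{for some }0<\zeta<1/b .
\]
Let $s$ be independent and uniform, and draw $y$ from the prior predictive distribution of the ZIP model. Then the expected total variation distance between the posteriors of $(\la_1,\dots,\la_n,\om)$ under (\ref{TM}) and under the ZIP model tends to zero.
\end{prp}

This covers every Gaussian process or random effects prior for the log rates with uniformly bounded means and variances.

\section{Illustrations}\label{sec:ill}

\subsection{Rare events with a fixed proportion}

Fit the RSB mixture with fixed $s>0$ to a large sample from $\Po(\mu)$, and let $t$ be a rate that maximizes the expected log-likelihood. Equation (\ref{stat}) in the Supplementary Material implies
\[
\mu\ge f_F(1;t)/f_F(0;t)\ge s\,h_1(1;t).
\]
The middle expression is positive and continuous, and it tends to $a$ as $t\to\infty$. Hence $t\to0$ as $\mu\to0$. Restricting the integral that defines $h_1$ to $1\le t\eta\le2$ gives $h_1(1;t)\ge c\{\log(1/t)\}^{-1-b}$ for small $t$. Therefore
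\[
\log t\le-c\,\mu^{-1/(1+b)}\qquad\text{for small }\mu .
\]
With the default $b=1/2$ of HIS, a true log rate $\log\mu$ is fitted as $-c\mu^{-2/3}$ or less. The rate ratio between a common and a rare group can thus be overstated by an arbitrarily large factor.

\subsection{Many outliers}

Table~\ref{tab} summarizes the results. Theorem~\ref{thm:oracle} extends its last entry to finite outliers. For any $(a,b)$, it allows $O(\sqrt n)$ arbitrary outliers of size at least $\log n$. For $a=1$, it allows $n^\gamma$ arbitrary outliers of size at least $\sqrt n$ whenever $\gamma<(2+b)/(2+2b)$. This bound is $5/6$ at $b=1/2$, and it tends to one as $b\to0$.

\begin{table}[htb]
\caption{Properties of four models. The last column gives the numbers of infinite outliers for which the oracle posterior is recovered under (A). In the third row the condition is also necessary, in the range of Theorem~\ref{thm:shift}.}\label{tab}
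\begin{center}\small
\begin{tabular}{lccc}
\hline
Mixing distribution & Robust & Slope consistent & Number of outliers\\
\hline
Gamma (negative binomial) & no & yes & --\\
RSB mixture, $s$ fixed & yes & no & --\\
RSB mixture, $s$ estimated & no & yes & $o(\sqrt n(\log\log n)^2/\log n)$\\
Tail-matched RSB mixture & yes & yes & any\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}\label{sec:con}

For counts, rejection of outliers and consistency cannot both come from a fixed mixing distribution, nor from an estimated weight on a fixed RSB-type component. They can both come from a family of mixing distributions that share one tail and approach the Poisson model.

Three limitations should be noted. We have not shown that Poisson data alone force a gamma distribution without one of the conditions in Theorem~\ref{thm:gamma}; Theorem~\ref{thm:imp} does not need this. Theorems~\ref{thm:shift} and \ref{thm:oracle} assume a compactly supported prior, and the latter does not cover corrupted counts below $\log n$ other than excess zeros. Finally, $\kappa_n$ grows very slowly, so lower-order terms may dominate at practical sample sizes. We have made no numerical comparison of the models or of their samplers.

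\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. {\it Ann. Math. Statist.} 37, 51--58.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). {\it Regular Variation}. Cambridge University Press.

Bondesson, L. (1992). {\it Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. {\it J. Amer. Statist. Assoc.} 96, 1022--1030.

Carlin, B. P. and Chib, S. (1995). Bayesian model choice via Markov chain Monte Carlo methods. {\it J. R. Stat. Soc.} B 57, 473--484.

Desgagn\'e, A. (2015). Robustness to outliers in location-scale parameter model using log-regularly varying distributions. {\it Ann. Statist.} 43, 1568--1595.

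Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Anal.} 15, 389--414.

Gourieroux, C., Monfort, A. and Trognon, A. (1984a). Pseudo maximum likelihood methods: theory. {\it Econometrica} 52, 681--700.

Gourieroux, C., Monfort, A. and Trognon, A. (1984b). Pseudo maximum likelihood methods: applications to Poisson models. {\it Econometrica} 52, 701--720.

Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. {\it Comput. Statist. Data Anal.} 173, 107517.

Hamura, Y., Irie, K. and Sugasawa, S. (2025). Robust Bayesian modeling of counts with zero inflation and outliers: theoretical robustness and efficient computation. {\it J. Amer. Statist. Assoc.}; arXiv:2106.10503.

Han, D., Kobayashi, G. and Sugasawa, S. (2026). Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.

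Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. {\it J. R. Stat. Soc.} B 72, 143--170.

Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. {\it Technometrics} 34, 1--14.

O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. {\it J. R. Stat. Soc.} B 41, 358--367.

Pia, I. and Vanhatalo, J. (2026). On asymptotic outlier rejection in Bayesian mixed Poisson regression models under extreme target and covariate values. arXiv:2606.00231.

Schwartz, L. (1965). On Bayes procedures. {\it Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Willmot, G. E. (1990). Asymptotic tail behaviour of Poisson mixtures with applications. {\it Adv. Appl. Probab.} 22, 147--159.

\endgroup

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
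\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:gamma}}

Write $f=f_F$ and
\[
\nu_j=\int\eta^jdF,\qquad M_j(t)=\int\eta^je^{-t\eta}dF,\qquad r_j=M_{j+1}/M_j=-(\log M_j)' .
\]
Then $f(j;t)=t^jM_j(t)/j!$. By the Cauchy--Schwarz inequality, $r_j(t)$ is nondecreasing in $j$ and nonincreasing in $t$. For $t$ in a bounded interval, $M_j(t)\ge c^{j+1}$. Together with $f(j;t/2)\le1$, this gives
\begin{equation}\label{rbound}
\frac t2\,r_j(t)\le\log\frac{M_j(t/2)}{M_j(t)}\le\log\{j!\,(2/t)^jc^{-j-1}\}.
\end{equation}

\subsection*{The estimating equation}

Fix $\om$, let $Y\sim g(\cdot\,;\mu,\om)$, and put $Q_\mu(t)=E\log f(Y;t)$. The bounds above show that $Q_\mu$ is finite and can be differentiated under the expectation. Since $\log f\le0$ and $f(1;t)\to0$ as $t\to0$ or $t\to\infty$, the set $A(\mu)$ of maximizers is a nonempty compact subset of $(0,\infty)$. Each $t\in A(\mu)$ satisfies
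\begin{equation}\label{stat}
(1-\om)\mu=t\,E[r_Y(t)]\ge t\,r_0(t)=f(1;t)/f(0;t).
\end{equation}

Almost surely, the average log-likelihood of each sample converges to its expectation locally uniformly in $t$. For all $t$ it is at most $\log f(1;t)$ times the fraction of ones in the sample, which controls the complement of a large compact set. As the prior has full support, the posterior of the two rates concentrates on every neighborhood of $A(\mu_1)\times A(\mu_2)$ (cf.\ Berk, 1966). Slope consistency at rate $\om$ therefore implies that the sets $A(\mu_1)/\mu_1$ and $A(\mu_2)/\mu_2$ intersect for all $\mu_1,\mu_2$.

Fix $\mu_1$. For each $\mu$ choose $t\in A(\mu)$ with $t/\mu\in A(\mu_1)/\mu_1$, so that $c\mu\le t\le C\mu$, and let $\mu\to0$. By (\ref{stat}), $r_0(t)$ stays bounded. Since $r_0(t)\to\nu_1$, the mean is finite. Rescaling $\eta$ rescales all the sets $A(\mu)$ by one factor, so we may assume $\nu_1=1$.

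Now $\mu r_1(t)\le CtM_2(t)\to0$ by dominated convergence. By (\ref{rbound}), the terms with $Y\ge2$ contribute $O(\mu\log(1/\mu))$ to $E[r_Y(t)]$. Hence $E[r_Y(t)]\to1$ and $t/\mu\to1-\om$. Because $A(\mu_1)$ is closed, it contains $(1-\om)\mu_1$. As $\mu_1$ was arbitrary,
\begin{equation}\label{eqom}
E[r_Y((1-\om)\mu)]=1\qquad\text{for all }\mu>0 .
\end{equation}
For $\om=0$ this reads
\begin{equation}\label{eq}
\sum_{j\ge0}\frac{t^j}{j!}\,r_j(t)=e^t\qquad(t>0).
\end{equation}

For $F=\Ga(\alpha,\alpha)$ we have $r_j(t)=(\alpha+j)/(\alpha+t)$, and for $F=\delta_1$ we have $r_j=1$. In both cases the equation in (\ref{stat}) has the single solution $t=(1-\om)\mu$. This proves the converse statement of the theorem.

\subsection*{The third moment}

We may assume $F\ne\delta_1$, so that $1<\nu_2\le\infty$. There is $c_0>1$ with $M_2\ge c_0$ for small $t$. Since $M_1\le1$, we then have $r_j\ge r_1>1$ for $j\ge1$, and so $M_j\ge c_0$ for all $j\ge2$. Using $\sum_{j\ge0}t^jM_{j+1}/j!=\nu_1=1$, define
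\[
U=1-M_1,\qquad D=U-tM_2=\sum_{j\ge2}\frac{t^j}{j!}M_{j+1}=\int\eta\{1-e^{-t\eta}(1+t\eta)\}dF .
\]
Note that $D\ge c\int\eta\min(1,t\eta)^2dF$.

Suppose that $\nu_3=\infty$. Then $t^2=o(D)$ as $t\to0$. For every $R>0$,
\[
U\le\int\eta\min(1,t\eta)\,dF\le tR+C\Big(D\int_{\eta>R}\eta\,dF\Big)^{1/2},
\]
so $U^2=o(D)$ as well. We have $M_0=1-\int_0^tM_1=1-t+O(tU)$ and $0\le D\le U$. Consequently,
\[
r_0=1+t-U+o(D),\qquad tr_1=\frac{U-D}{1-U}=U-D+o(D),\qquad \sum_{j\ge2}\frac{t^j}{j!}r_j\le\frac D{c_0}.
\]
The left side of (\ref{eq}) is thus at most $1+t-(1-c_0^{-1})D+o(D)$, while the right side is $1+t+o(D)$. This contradiction shows that $\nu_3<\infty$.

Let $\chi_j$ denote the cumulants of $F$. As $t\to0$,
\[
r_0=1-\chi_2t+\tfrac12\chi_3t^2+o(t^2),\quad r_1=\nu_2-(\nu_3-\nu_2^2)t+o(t),\quad r_2=\nu_3/\nu_2+o(1).
\]
Whenever $k\ge1$ and $\nu_{k+1}<\infty$, dominated convergence gives
\begin{equation}\label{rem}
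\sum_{j>k}\frac{t^j}{j!}r_j\le\sum_{j>k}\frac{t^j}{j!}M_{j+1}\le\int\eta\min(1,t\eta)^{k+1}dF=o(t^k).
\end{equation}
Comparing the coefficients of $t^2$ in (\ref{eq}) yields $\chi_3-2(\nu_3-\nu_2^2)+\nu_3/\nu_2=1$. With $\chi_3=\nu_3-3\nu_2+2$, this becomes
\[
(\nu_2-1)(2\nu_2-1-\nu_3/\nu_2)=0 .
\]
Hence $\nu_3=\nu_2(2\nu_2-1)$, that is, $\chi_3=2\chi_2^2$. This is (\ref{skew}).

\subsection*{The three conditions}

1. Here $\chi_1=d+\int u^{-1}d\Upsilon$, $\chi_2=\int u^{-2}d\Upsilon$ and $\chi_3=2\int u^{-3}d\Upsilon$. By the Cauchy--Schwarz inequality, $\chi_1\chi_3\ge2\chi_2^2$. Equality requires that $\Upsilon=0$, or that $d=0$ and $\Upsilon$ is concentrated at one point. These are the point masses and the gamma distributions.

2. Put $\alpha=1/\chi_2$. The distribution $\Ga(\alpha,\alpha)$ satisfies (\ref{eq}) and has moments $(\alpha)_j/\alpha^j$, where $(\alpha)_j$ is the rising factorial. Suppose that $F$ has these moments for all $j\le k$, as it does for $k=2$. By (\ref{rem}) and Taylor's formula, the coefficient of $t^k$ on the left of (\ref{eq}) is a function of $\nu_0,\dots,\nu_k$ plus
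\[
\nu_{k+1}\sum_{j=0}^k\frac{(-1)^{k-j}}{j!\,(k-j)!\,\nu_j}=\nu_{k+1}\frac{(-1)^k}{k!}P_k(\alpha),\qquad
P_k(\alpha)=\sum_{j=0}^k\binom kj\frac{(-\alpha)^j}{(\alpha)_j}.
\]
The rational function $P_k$ tends to $1-k\ne0$ as $\alpha\to0$, so it has finitely many zeros. If $\alpha$ is not a zero of any $P_k$ with $k\ge2$, induction shows that $F$ has all the moments of $\Ga(\alpha,\alpha)$. These determine the distribution.

3. Take $\mu=1/(1-\om)$ in (\ref{eqom}). For all $\mu$ in an interval,
\[
\sum_{j\ge0}\Po(j|\mu)\,r_j(1)=r_0(1)+\mu\{1-r_0(1)\}.
\]
By (\ref{rbound}) both sides are entire in $\mu$. Multiplying by $e^\mu$ and comparing coefficients gives $r_j(1)=r_0(1)+j\{1-r_0(1)\}$. The probability measure proportional to $e^{-\eta}F(d\eta)$ has moments $\prod_{i<j}r_i(1)$, so it is a gamma distribution or a point mass. Since $F$ has finite mass, the same holds for $F$. \qed

\section{Proofs of Theorem~\ref{thm:imp} and Proposition~\ref{prp:match}}

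\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Take an intercept-only design with one outlier $y$. The ratio of the posterior densities with and without the outlier is proportional to $f_F(y;e^\beta)$. Posterior robustness thus gives $f_F(y;2)/f_F(y;1)\to1$.

Suppose that $E[\eta]<\infty$. Then $S_\la(N)=\sum_y(y-N)_+f_F(y;\la)$ is finite and positive, and $S_2(N)/S_1(N)\to1$ as $N\to\infty$. Let $Y'$ and $Y''$ be independent $\Po(\eta)$ variables given $\eta$. Their sum has distribution $f_F(\cdot\,;2)$, and
\[
(Y'+Y''-N)_+\ge(Y'-N)_++(Y''-N)_+ .
\]
Hence $S_2(N)\ge2S_1(N)$, a contradiction. The second assertion now follows from Theorem~\ref{thm:gamma}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:match}]
Take $j$ zero counts and one outlier, each with its own coefficient, and put $V=\prod_{i\le j}f_F(0;\la_i)$. After multiplication by a factor free of $\beta$, the ratio $p(\beta|y)/p(\beta|y_\Kc)$ converges to $E[k(F)V]/E[V]>0$. By posterior robustness, this limit does not depend on $(\la_1,\dots,\la_j)$. Letting these rates tend to zero identifies it as $E[k(F)]$. So $k(F)-E[k(F)]$ is orthogonal to every such $V$.

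These variables $V$ are bounded and closed under multiplication. They generate the $\sigma$-field of $F$, because $f_F(0;\cdot)$ is its Laplace transform. The monotone class theorem gives $k(F)=E[k(F)]$ almost surely.
\end{proof}

\section{Lemmas}

The first lemma describes $h_s$. Its part (b) is a Poisson mixture tail estimate of the kind given by Willmot (1990) and by Lemma~S1 of HIS.

\begin{lem}\label{lem:h}
Let $0<s\le1$.
\begin{enumerate}
\item[(a)] $h_s$ is increasing in $s$, and $s^{1+a/b}h_1\le h_s\le h_1$. For all $T$, $\sum_{y>T}h_s\ge s\sum_{y>T}h_1$. Also $|\partial\log h_s/\partial\log\la|\le1+b$.
\item[(b)] For fixed $s$, $y\,h_s(y;\la)\sim(\log y)^{-1-b}/B(a,b)$ as $y\to\infty$, locally uniformly in $\la$.
\item[(c)] Uniformly in $s$, $y$, and $\la$ in a compact subset of $(0,\infty)$, we have $h_s(y;\la)\le Cs^{1+a/b}$ and, for $y\ge2$,
\[
\Big|\frac{\partial\log h_s(y;\la)}{\partial\log\la}\Big|\le C\Big(\frac1y+\frac{1-a}{\log y}+s^{1/b}\Big).
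\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\sigma=s^{-1/b}$, $x=\log(1+\eta)$ and $\phi_s(\eta)=\eta H_s(\eta)$. The first claims in (a) follow from (\ref{Hs}) and $1+x\le\sigma+x\le\sigma(1+x)$. The tail bound holds because $H_s/s$ is stochastically larger than $H_1$. Next,
\begin{gather}
h_s(y;\la)=\int_0^\infty\Po(y|u)\,\phi_s(u/\la)\,\frac{du}u,\label{hrep}\\
\psi_s(\eta):=\frac{d\log\phi_s}{d\log\eta}=\frac1{1+\eta}-\frac\eta{1+\eta}\Big(\frac{1-a}x+\frac{a+b}{\sigma+x}\Big).\nonumber
\end{gather}
Since $\eta/(1+\eta)\le\min(1,x)$, we have $|\psi_s|\le1+b$ and $\phi_s(\eta)\le C\sigma^{-a-b}\min(1,\eta^a)$. With (\ref{hrep}), these give the rest of (a) and the first bound in (c).

For $y\ge1$, (\ref{hrep}) says that $y\,h_s(y;\la)=E\phi_s(G/\la)$ with $G\sim\Ga(y,1)$. The ratio $\phi_s(G/\la)/\phi_s(y/\la)$ lies between $V^{-1}$ and $V$, where $V=\max(G/y,y/G)^{1+b}$. As $y\to\infty$, $V\to1$ in $L^2$. This proves (b).

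The derivative in (c) equals $-E[(\psi_s\phi_s)(G/\la)]/E[\phi_s(G/\la)]$. On $\{G\ge y/2\}$, $|\psi_s(G/\la)|$ obeys the asserted bound. For large $y$ the complement contributes at most $CE[V;G<y/2]\le C\Pr(G<y/2)^{1/2}=O(1/y)$. For bounded $y$, use (a).
\end{proof}

In the next two lemmas, (A) holds and the non-outliers are as in Theorem~\ref{thm:oracle}. Write $\theta=(\beta,\om)$, or $\theta=\beta$ if $\om$ is fixed at zero. Let $\Theta$ be the support of its prior, and put
\[
g_i(y;\theta)=g(y;\la_i,\om),\quad \Lambda_n(\theta)=\sum_{i\in\Kc}\log g_i(y_i;\theta),\quad T=\frac{2\log n}{\log\log n},\quad s_+=\frac{(m+1)\log^4n}n .
\]

\begin{lem}\label{lem:clean}
(a) With probability tending to one, $\max_{i\in\Kc}y_i\le T$ and
\[
\sum_{i\in\Kc}\sup_{\theta\in\Theta}\,g_i(y_i;\theta)^{-1}\le n^{1+o(1)}.
\]
(b) There is $Z_n=O_P(1)$ such that, for all $\theta\in\Theta$,
\[
-Z_n-Cn|\theta-\theta_0|^2\le\Lambda_n(\theta)-\Lambda_n(\theta_0)\le Z_n-cn|\theta-\theta_0|^2 .
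\]
\end{lem}

\begin{proof}
On $\Theta$, each partial derivative of $\log g_i(y;\theta)$ of positive order is bounded by $C(1+y)$. We have $\Pr(y_i>T)\le C^{\lceil T\rceil}/\lceil T\rceil!=n^{-2+o(1)}$, and
\[
E\big[\sup_\theta g_i(y_i;\theta)^{-1};\,y_i\le T\big]\le(T+1)e^{C(1+T)}=n^{o(1)}.
\]
A union bound and Markov's inequality give (a).

Every derivative of $\Lambda_n-E\Lambda_n$ of positive order has variance $O(n)$, uniformly on $\Theta$. Sobolev's inequality on the convex body $\Theta$ therefore gives $\sup_\Theta|\nabla(\Lambda_n-E\Lambda_n)|=O_P(\sqrt n)$. The divergence $E\Lambda_n(\theta_0)-E\Lambda_n(\theta)$ is at most $Cn|\theta-\theta_0|^2$ by Taylor's formula, since the expected score vanishes at $\theta_0$.

For a lower bound, note that $\la_i=2g_i(2;\theta)/g_i(1;\theta)$ and $1-\om=g_i(1;\theta)e^{\la_i}/\la_i$. Thus $(\log\la_i,\om)$ is a Lipschitz function of these two probabilities. Pinsker's inequality and the eigenvalue condition show that the divergence is at least $cn|\theta-\theta_0|^2$. This proves (b).
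\end{proof}

\begin{lem}\label{lem:s}
Let $m\le n^\gamma$ with $\gamma<1$. Consider a posterior density proportional to
\[
\pi(\theta)\,\pi(s)\,\Omega(\theta,s)\prod_{i\in\Kc}f_i(y_i;\theta,s),
\]
where the $f_i$ are probability functions with $f_i\ge(1-s)g_i$ and $\sum_{y>T}f_i\ge s/\log^2n$, and where $(cs^C)^m\le\Omega\le C^m$. Then the posterior mass of $\{s>s_+\}$ tends to zero in probability, uniformly over such $\Omega$.
\end{lem}

\begin{proof}
Divide the numerator and the denominator of this mass by $e^{\Lambda_n(\theta_0)}$. The numerator is at most $C^mV_n$, where
\[
V_n=\int_{s>s_+}\prod_{i\in\Kc}\frac{f_i(y_i;\theta,s)}{g_i(y_i;\theta_0)}\,\pi(\theta)\pi(s)\,d\theta\,ds .
\]
By Fubini's theorem,
\[
E\big[V_n;\max_{i\in\Kc}y_i\le T\big]\le(1-s_+/\log^2n)^n\le e^{-(m+1)\log^2n}.
\]
Restrict the denominator to $|\theta-\theta_0|\le n^{-1/2}$ and $1/(2n)\le s\le1/n$. By Lemma~\ref{lem:clean}(b), it is at least $\exp\{-Z_n-C(m+1)\log n\}$. Markov's inequality and Lemma~\ref{lem:clean}(a) complete the proof.
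\end{proof}

\section{Proof of Theorem~\ref{thm:shift}}

We use standard facts on slow variation (Bingham et al., 1987, Sections 1.3 and 1.5). The function $\bar\ell$ is slowly varying, and both $\ell(t)$ and $\bar\ell(t)$ are $t^{o(1)}$. By (\ref{H}) and Karamata's theorem, locally uniformly in $\la$,
\begin{equation}\label{kar}
\sum_{y>t}h(y;\la)\sim\bar\ell(t),\qquad\sum_{y\le t}y\,h(y;\la)\sim t\,\ell(t).
\end{equation}
We may assume $\gamma\ge1/2$, and we work on the event in Lemma~\ref{lem:clean}(a). Put
\[
\rho=\frac s{1-s},\qquad W(y;\la)=\frac{h(y;\la)}{\Po(y|\la)},\qquad W_i=W(y_i;\la_i),\qquad q_i=\frac{\rho W_i}{1+\rho W_i}.
\]
Sums over $i$ run over $\Kc$. By (\ref{H}), the likelihood of an outlier divided by $h(y;1)$ tends to $s$ uniformly in $(\beta,s)$. So $\Pi_\infty$ is the marginal of the density proportional to
\[
\pi(\beta)\pi(s)\,s^m(1-s)^n\exp\{\Lambda_n(\beta)+R(\beta,s)\},\qquad R=\sum_i\log(1+\rho W_i).
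\]
Differentiation gives $\nabla_\beta R=\sum_iq_i\,d(y_i;\la_i)\,x_i$, where
\[
d(y;\la)=\frac{\partial\log W}{\partial\log\la}=\la-\frac{(y+1)h(y+1;\la)}{h(y;\la)} .
\]
By (\ref{H}), $|d|\le C(1+y)$ and $d(y;\la)\sim-y$ as $y\to\infty$, uniformly over the relevant $\la$.

\medskip\noindent{\it Step 1: localization.}
Lemma~\ref{lem:s} with $\Omega=s^m$ allows us to restrict to $s\le s_+$. There, for all $\beta$,
\begin{equation}\label{crude}
|\nabla_\beta R|\le CT\rho\sum_i\Po(y_i|\la_i)^{-1}\le m\,n^{o(1)} .
\end{equation}
Let ${\cal B}_n$ be the ball of radius $r=n^{-(1-\gamma)/2}$ about $\beta_0$. By (\ref{crude}) and Lemma~\ref{lem:clean}(b), the increment of $\Lambda_n+R$ from $\beta_0$ is at most $Z_n-cn^\gamma$ outside ${\cal B}_n$. Within distance $1/n$ of $\beta_0$ it is at least $-Z_n-C$. Hence ${\cal B}_n\times(0,s_+]$ has posterior mass tending to one.

We claim that there is an interval $J_n$ such that ${\cal B}_n\times J_n$ has posterior mass tending to one and, uniformly on this set,
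\begin{equation}\label{grad}
\nabla_\beta R=-m\kappa_n\bar x_n+o_P(\sqrt n+m\kappa_n).
\end{equation}
If $m\le n^{1/4}$, this follows from (\ref{crude}) with $J_n=(0,s_+]$. Passing to subsequences, we assume $m>n^{1/4}$ in Steps 2 and 3.

\medskip\noindent{\it Step 2: two sums.}
Write $\tau=\tau_n$ and $s_n=m/\{n\bar\ell(\tau)\}$, and take $s=us_n$ for a fixed $u>0$. Then $s\le s_+$ for large $n$, $ns=mn^{o(1)}$, and $\log(1/\rho)\sim\tau\log\tau$. Also $\log W(y;\la)\sim y\log y$ as $y\to\infty$. For each $\ep>0$ there is thus $c>0$ such that, for large $n$,
\[
\rho W\le n^{-c}\quad\text{if }y\le(1-\ep)\tau,\qquad \rho W\ge y^{cy}\quad\text{if }y\ge(1+\ep)\tau .
\]
At $\beta=\beta_0$ we have $E[q_iy_i^k]=\rho\sum_yy^kh/(1+\rho W)$. Apply (\ref{kar}) at $(1\pm\ep)\tau$ and let $\ep\to0$. Uniformly in $i$, this gives
\[
E[q_i]=s\big[1-\{1+o(1)\}\bar\ell(\tau)\big],\qquad E[q_iy_i]\sim s\tau\ell(\tau),\qquad E[q_iy_i^2]\le Cs\tau^2 .
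\]
Since $q_i^2\le q_i$, the sums $\sum q_i$ and $\sum q_iy_ix_i$ have standard deviations at most $m^{1/2}n^{o(1)}=o(m)$. Moving $\beta$ within ${\cal B}_n$ multiplies each $W_i$, and hence each $q_i$, by $1+O(rT)$. Therefore, uniformly in $\beta\in{\cal B}_n$,
\begin{equation}\label{sums}
\sum_i(q_i-s)=-um+o_P(m),\qquad\sum_iq_iy_ix_i=um\kappa_n\{\bar x_n+o_P(1)\}.
\end{equation}

\medskip\noindent{\it Step 3: the posterior of $s$.}
Up to a constant, the conditional log density of $s$ given $\beta$ is
\[
L(s)=(m+a_s-1)\log s+(b_s-1)\log(1-s)+\sum_i\log(1-s+sW_i).
\]
For large $n$ it is concave on $(0,s_+]$. The last sum has derivative $\sum(q_i-s)/\{s(1-s)\}$, so (\ref{sums}) gives $sL'(s)=m\{1-u+o_P(1)\}$ at $s=us_n$.

Take $u=1\pm\ep$. By concavity, outside $[(1-\ep)s_n,(1+\ep)s_n]$ each further step of length $\ep s_n$ away from $s_n$ lowers $L$ by at least $c\ep^2m$. The conditional mass of $\{s\le s_+:|s/s_n-1|>2\ep\}$ is thus at most $2e^{-c\ep^2m}$, uniformly on ${\cal B}_n$, with probability tending to one.

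Let $\ep\to0$ sufficiently slowly, and put $J_n=[(1-2\ep)s_n,(1+2\ep)s_n]$. Each $q_i$ increases with $s$. The first coordinate of the second relation in (\ref{sums}), used at the endpoints of $J_n$, bounds the oscillation of $\sum q_iy_ix_i$ over $J_n$ by $o_P(m\kappa_n)$. Hence that relation holds with $u=1$ throughout ${\cal B}_n\times J_n$. Finally, $\sum q_i=O_P(ns_n)=o_P(m\kappa_n)$, because $\tau\ell(\tau)\to\infty$. As $|d(y;\la)+y|\le\delta y+C_\delta$ for every $\delta>0$, we obtain (\ref{grad}).

\medskip\noindent{\it Step 4: the posterior of $\beta$.}
By Lemma~\ref{lem:clean}(b) and the concavity of $\Lambda_n$, $\widehat\beta-\beta_0=O_P(n^{-1/2})$. On ${\cal B}_n$, $\nabla^2\Lambda_n=-n\{I_n+o(1)\}$. Put $v=\sqrt n(\beta-\widehat\beta)$ and $v_n=\sqrt n\Delta_n$. Since $\bar x_n$ has first coordinate one, $|v_n|$ is of exact order $m\kappa_n/\sqrt n$. Also $|\Delta_n|=o(r)$. By (\ref{grad}), up to a term free of $v$, the conditional log density of $v$ given $s\in J_n$ is
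\[
-\tfrac12(v-v_n)^\top I_n(v-v_n)+o_P(1)\,\big(1+|v-v_n|^2+|v_n|^2\big),
\]
uniformly on ${\cal B}_n\times J_n$. If $v_n$ is bounded, dominated convergence gives the first assertion for these conditional distributions, uniformly in $s$. If $|v_n|\to\infty$, the conditional mass of $\{|v-v_n|>\ep|v_n|\}$ is at most $C\exp[-\{c\ep^2-o_P(1)\}|v_n|^2]$, which gives the second. Averaging over $s$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:both}}

Let $f=(1-s)g+h_s$. By Lemma~\ref{lem:h}(b), $f(y;\la)/h_1(y;1)\to1$ for every $(\la,\om,s)$, and $h_1(y;1)\ge cy^{-2}$ for $y\ge1$. Since $y^2\Po(y|\la)\le\la+\la^2$, Lemma~\ref{lem:h}(a) gives
\begin{equation}\label{dom}
f(y;\la)/h_1(y;1)\le C\max(\la,\la^{-1})^{2+b}\qquad(y\ge1).
\end{equation}
The likelihood of $y_\Kc$ is at most one. Divide the likelihood of each outlier by $h_1(y_i;1)$ and apply dominated convergence. The unnormalized posterior converges, pointwise and in $L^1$, to that given $y_\Kc$. The same argument applies to the integral over $(\om,s)$ at fixed $\beta$. Normal priors satisfy the moment condition, so the robustness assertions follow.

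For consistency, regard the two samples as $n$ independent pairs. Schwartz's (1965) theorem states that the posterior concentrates on weak neighborhoods of the true distribution if the prior charges all its Kullback--Leibler neighborhoods. This condition holds because $f\ge(1-s)g$. It remains to show that if a sequence of distributions $f(\cdot\,;\la)$, with varying $(\la,\om,s)$, converges to $g(\cdot\,;\mu,\om_0)$, then $\la\to\mu$.

Convergence of the generating functions implies that the law of $\la\eta$ converges weakly to $\om_0\delta_0+(1-\om_0)\delta_\mu$. On the logarithmic scale, the continuous part of this law has density at most $\sup\phi_s\le C$. It cannot supply the atom at $\mu$, so $\la\to\mu$. \qed

\medskip
The first argument also shows that the RSB mixture with fixed $s>0$ is posterior robust. The second shows that it is slope consistent when $s$ has a beta prior. These are the remaining entries of Table~\ref{tab}.

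\section{Proof of Theorem~\ref{thm:oracle}}

We work on the event in Lemma~\ref{lem:clean}(a). All bounds below are uniform over $y_\Lc\in{\cal Y}_n$. Put $\Omega=\prod_{i\in\Lc}f(y_i;\la_i)/h_1(y_i;1)$. By (\ref{dom}) and Lemma~\ref{lem:h}(a),(b), Lemma~\ref{lem:s} applies. Thus $\{s>s_+\}$ has negligible posterior mass.

For fixed $\theta$, the full likelihood divided by $(1-s)^{n+m}$ increases with $s$. Hence
\[
\Pr(s<n^{-2}\,|\,\theta,y)\le\frac{\Pr(s<n^{-2})}{(1-1/n)^{n+m}\Pr(n^{-2}\le s\le n^{-1})}=O(n^{-a_s}),
\]
where the probabilities on the right are prior probabilities. It therefore suffices to treat the conditional posterior of $\theta$, uniformly in $s\in[n^{-2},s_+]$. This is proportional to $e^{R(\theta)}\Pi_0(d\theta|y_\Kc)$, where now
\[
R(\theta)=\sum_{i\in\Kc}\log\Big\{1-s+\frac{h_s(y_i;\la_i)}{g_i(y_i;\theta)}\Big\}+\sum_{i\in\Lc}\log\{(1-s)g_i(y_i;\theta)+h_s(y_i;\la_i)\}.
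\]

By Lemmas~\ref{lem:h} and \ref{lem:clean}(a), the gradient of the first sum is bounded on all of $\Theta$ by
\[
CT\sum_{i\in\Kc}\frac{h_s}{g_i}\le s_+^{1+a/b}\,n^{1+o(1)}\le n^{1-(1-\gamma)(a+b)/b+o(1)}=o(\sqrt n).
\]
The last step is the condition on $\gamma$.

The gradient of a term in the second sum is at most $|\nabla\log h_s|+Cy_ig_i/h_s$. Here $g_i\le C^{y_i}/y_i!$ and $h_s\ge n^{-C}y_i^{-2}$. Since $y_i\ge\log n$, it follows that $y_ig_i/h_s\le1/n$ for large $n$. By Lemma~\ref{lem:h}(c), the gradient of the second sum is thus at most $C(1+\ep_n\sqrt n+ms_+^{1/b})$. Because $m\le ns_+$ and $a\le1$, we have $ms_+^{1/b}\le ns_+^{1+a/b}=o(\sqrt n)$.

Consequently $|R(\theta)-R(\theta_0)|\le\delta_n|v|$, where $v=\sqrt n(\theta-\theta_0)$ and $\delta_n\to0$ is deterministic. By Lemma~\ref{lem:clean}(b), the density of $v$ under $\Pi_0$ is at most $C\exp(2Z_n-c|v|^2)$. Therefore
\[
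\int\big|e^{R(\theta)-R(\theta_0)}-1\big|\,\Pi_0(d\theta|y_\Kc)\le Ce^{2Z_n}\int(e^{\delta_n|v|}-1)\,e^{-c|v|^2}dv\to0
\]
in probability, which gives convergence in total variation. \qed

\section{Proof of Proposition~\ref{prp:hier}}

Let $p_0(y)$ be the prior predictive probability under the ZIP model. Under (\ref{TM}) it is $p_0(y)/(n+1)+p_1(y)$, where $p_1$ collects the cases in which some $z_i=1$. Given that all $z_i=0$, the two posteriors agree. Their distance is therefore at most $\min\{1,(n+1)p_1(y)/p_0(y)\}$.

Put $R=n^\zeta$ and ${\cal E}=\{\max_iy_i\le e^{2R}\}$. By the assumption and Markov's inequality, $p_0({\cal E}^c)\le o(1/n)+ne^{-R}$. The expected distance is thus at most $o(1)+(n+1)p_1({\cal E})$, and it remains to show that $p_1({\cal E})=o(1/n)$.

We may assume that all $|\log\la_i|\le R$. If $z_i=1$, then $\log(1+\eta_i)=s^{-1/b}X$ with $X\sim{\rm SB}(a,b)$. When this exceeds $4R$, the Poisson mean is at least $e^{3R}/2$, and Chebyshev's inequality gives $\Pr(y_i\le e^{2R})\le Ce^{-3R}$. With $e_s=\Pr(X\le4Rs^{1/b})$, it follows that
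\[
p_1({\cal E})\le o(1/n)+\int_0^1ns\,e_s\,\{1-s(1-e_s)\}^{n-1}ds .
\]
Let $s_0=(4R)^{-b}$. For $s\le s_0$, we have $e_s\le C(s/s_0)^{a/b}$ and $1-e_s\ge c$. For $s>s_0$, the tail of the SB distribution gives $s(1-e_s)\ge cs_0$. The integral is therefore at most
\[
Cn^{-1}(ns_0)^{-a/b}+ne^{-cns_0}.
\]
Since $ns_0=4^{-b}n^{1-b\zeta}$ and $b\zeta<1$, this is $o(1/n)$. \qed

\end{document}
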